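# THE SYMMETRY BEHIND LINEAR NON-GAUSSIAN MODELS: FINITE-SAMPLE INDEPENDENT SUBSPACE INFERENCE FROM PAIRS OF OBSERVATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a linear non-Gaussian model, the independence of $w^\top X$ and $Z$ also constrains the other coordinates of $X$. A recent moment operator uses one such constraint to test the generalized and transformed independent noise conditions (GIN and TIN), with pointwise asymptotic guarantees. We ask what the full set of these constraints is. The answer is a single symmetry of two independent observations: given $(X+X',Z,Z')$, the difference $w^\top(X-X')$ is symmetric about zero. For laws with a density, this symmetry implies every bounded identity of the model, in any number of observations. When $w$ is unknown, no nontrivial bounded identity exists. The symmetry gives eigenvalue tests for GIN and TIN that are valid at every sample size, without rank selection or spectral gaps. We prove that these tests attain optimal detection rates under explicit conditions. In a two-factor model with generic loadings, Laplace factors and two indicators of strength $\theta$, they need order $\theta^{-4}$ observations. The earlier moment restrictions need at least order $\theta^{-6}$, and independence alone needs at least order $\theta^{-8}$. For other factor laws, the gap between the exponents is arbitrarily large.

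## 1 INTRODUCTION

Many methods for latent-variable causal discovery search for combinations of observed variables in which the latent causes cancel. For random vectors $X\in\mathbb R^p$ and $Z\in\mathbb R^q$, their common object is

$$\Omega=\{w\in\mathbb R^p: w^\top X\perp\!\!\!\perp Z\}.$$

The GIN condition compares $\Omega$ with the null space of the cross-covariance (Xie et al., 2020). The TIN condition records its codimension (Dai et al., 2022). The usual implementations fit a direction and pass it to an independence test.

Anonymous (2027), building on Li et al. (2026), represent $\Omega$ as the kernel of a linear operator $\mathcal L$. Its distinctive part is the *complete second-order response* $\mathbb E[X(w^\top X)h(Z)]$, where $h(Z)$ is centered. Independence alone does not make this response vanish, but independence within a linear model does. In their ablation study, using the complete response adds about twenty percentage points of power. This suggests a question:

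*"What are all the constraints that linearity adds to an independence relation, and how much statistical power do they carry?"*

Our starting point is an exchange between two observations. Suppose that they trade all the sources that do not enter $Z$. The sum of their $X$ vectors is unchanged, and so are both values of $Z$. Their independent projections change places. We can therefore reproduce the effect of this exchange on the data without observing any source.

We make three contributions.

1. We characterize $\Omega$ by this swap symmetry and show that $\mathcal L$ consists of some of its low-order moments. We then prove that the symmetry accounts for all bounded identities of the model (Section 3).
2. We construct GIN and TIN tests with finite-sample level. The GIN test is consistent against every violation that any test with this guarantee can detect (Section 4).
3. We prove matching upper and lower detection rates, and polynomial separations from methods that rely only on independence or only on $\mathcal L$ (Section 5).

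## 2 PRELIMINARIES

**Notation.** We observe $n$ independent copies of $(X,Z)$ and write $\Sigma_{ZX}=\mathrm{Cov}(Z,X)$. Norms are Euclidean, Frobenius or Hilbert–Schmidt, as appropriate. A *$d$-frame* is a matrix $W\in\mathbb R^{p\times d}$ with orthonormal columns.

**Definition 2.1** (Linear non-Gaussian model). Up to unknown additive constants,

$$X=\sum_j M_jE_j,\qquad Z=\sum_jN_jE_j,$$

where $M_j\in\mathbb R^p$ and $N_j\in\mathbb R^q$. The finitely many sources $E_j$ are independent, nonconstant and non-Gaussian. Their number is unknown. Moments are assumed only where stated.

Let $J=\{j:N_j\ne0\}$, and let $M_J$ have columns $M_j$, $j\in J$. The Darmois–Skitovich theorem says that independent linear forms cannot share a non-Gaussian source (Kagan et al., 1973). Hence

$$\Omega=\ker M_J^\top. \tag{1}$$

**Definition 2.2** (GIN and TIN). A law with finite variances satisfies GIN if $\Omega=\ker\Sigma_{ZX}\neq\{0\}$. In a linear non-Gaussian model, $\mathrm{TIN}(Z,X)=p-\dim\Omega$.

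Let $\mathcal P_W$ be the class of linear non-Gaussian laws for which $\Omega$ contains the columns of $W$. The union of these classes over all $d$-frames is $\mathcal P_d$, the hypothesis $\mathrm{TIN}\le p-d$.

**The moment operator.** For centered $X$, the operator of Anonymous (2027) is

$$\mathcal Lw=\Big(\Sigma_{ZX}w,\ \mathbb E[(w^\top X)h(Z)],\ \mathbb E[X(w^\top X)h(Z)]\Big)_h,$$

where $h$ ranges over centered kernel features of the coordinates of $Z$. They prove $\ker\mathcal L=\Omega$ for finite-variance sources and bounded, continuous, characteristic kernels.

**Example 2.3.** *Let $Y$ and $Z$ be independent and standardized, and put $X=(YZ,Y)$ and $w=(0,1)$. Then $w^\top X\perp\!\!\!\perp Z$, but $\mathbb E[X_1(w^\top X)\mid Z]=Z$. Thus the last block of $\mathcal L$ is not a consequence of independence.*

## 3 CHARACTERIZING THE INDEPENDENT SUBSPACE VIA A SWAP SYMMETRY

Let $(X',Z')$ be an independent copy of $(X,Z)$, and put

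$$\Delta=X-X',\qquad C=(X+X',Z,Z').$$

**Definition 3.1** (Swap symmetry and swap operator). A law is *swap symmetric* for $W$ if

$$(W^\top\Delta,\,C)\overset d=(-W^\top\Delta,\,C). \tag{2}$$

Let $\varphi$ be the feature map of the kernel $\kappa(c,c')=e^{-\|c-c'\|^2/2}$. For integrable $X$, the *swap operator* is $\mathcal Kw=\mathbb E[(w^\top\Delta)\varphi(C)]$.

**Theorem 3.2.** *Under Def. 2.1, the columns of $W$ lie in $\Omega$ if and only if (2) holds. If the sources are integrable, then*

$$\Omega=\{w:\mathbb E[w^\top\Delta\mid C]=0\}=\ker\mathcal K.$$

After pairing, one conditional mean identifies $\Omega$, and finite variances are unnecessary. The earlier operator is recovered from functions of $C$ that are affine in $X+X'$. Indeed, for centered $X$ and $h(Z)$, expanding the products gives

$$\begin{aligned}
\mathbb E[(w^\top\Delta)\{h(Z)-h(Z')\}]&=2\,\mathbb E[(w^\top X)h(Z)],\\
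\mathbb E[(w^\top\Delta)(X+X')\{h(Z)-h(Z')\}]&=2\,\mathbb E[X(w^\top X)h(Z)].
\end{aligned} \tag{3}$$

Two observations thus reveal more than independence. Could three or more reveal further constraints?

**Definition 3.3** (Identity). An *identity* of a class of laws is a bounded Borel function $H$ of any finite number of i.i.d. observations with the following property: $\mathbb EH=0$ under every law in the class that has a Lebesgue density and finite variances.

**Theorem 3.4** (Completeness). *Let $1\le d<p$, and let $Q$ be any law on $\mathbb R^{p+q}$ with a density.*

*(a) For a given $d$-frame $W$, all identities of $\mathcal P_W$ have mean zero under $Q$ if and only if $Q$ is swap symmetric for $W$.*

*(b) All identities of $\mathcal P_d$ have mean zero under $Q$, without any further condition on $Q$.*

If a test has rejection probability exactly $\alpha$ throughout a null class, then its test function minus $\alpha$ is an identity. Part (a) therefore says that exact tests of a given subspace can detect violations of (2) and nothing else.

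Part (b) says that exact tests of its dimension have no power. Every useful finite-sample test of $\mathcal P_d$ must be conservative at some null laws. Boundedness matters here: vanishing minors of $\Sigma_{ZX}$, such as tetrads, have unbiased polynomial estimators that do not involve $W$.

## 4 TESTING THE TIN AND GIN CONDITIONS

Split the sample into $m=\lfloor n/2\rfloor$ pairs, giving $(\Delta_i,C_i)_{i\le m}$. Let $\xi^{(0)}=(1,\dots,1)$, and draw $\xi^{(1)},\dots,\xi^{(R)}$ independently and uniformly from $\{\pm1\}^m$. Form the $p\times p$ matrices

$$\Gamma_b=\frac1{m^2}\sum_{i,l=1}^m\xi_i^{(b)}\xi_l^{(b)}\kappa(C_i,C_l)\,\Delta_i\Delta_l^\top,\qquad b=0,\dots,R.$$

Write $s_d(\Gamma)$ for the sum of the $d$ smallest eigenvalues of $\Gamma$. The p-values for a given frame and for a given dimension are

$$\widehat p(W)=\frac{1+\#\{b\ge1:\operatorname{tr}W^\top(\Gamma_0-\Gamma_b)W\le0\}}{R+1},\qquad
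\widehat p_d=\frac{1+\#\{b\ge1:s_d(\Gamma_0-\Gamma_b)\le0\}}{R+1}.$$

One eigendecomposition per draw gives $\widehat p_d$ for all $d$. No direction or rank has to be fitted first.

**Theorem 4.1** (Validity and consistency). *Assume Def. 2.1, and let $n\ge2$ and $1/(R+1)\le\alpha<1$.*

*(a) We have $\Pr(\widehat p(W)\le\alpha)\le\alpha$ on $\mathcal P_W$, and $\Pr(\widehat p_d\le\alpha)\le\alpha$ on $\mathcal P_d$. With random tie-breaking, $\widehat p(W)$ is uniform on $\{1/(R+1),\dots,1\}$ under every law in $\mathcal P_W$.*

*(b) Suppose the sources are integrable and the law is outside $\mathcal P_d$. Then $\sigma_d:=\min_W\|\mathcal KW\|>0$, where $W$ ranges over $d$-frames, and $\Pr(\widehat p_d\le\alpha)\to1$. If $X$ has finite variances, then*

$$\Pr(\widehat p_d>\alpha)\le\frac{12\,\mathbb E\|\Delta\|^2}{\alpha\, m\,\sigma_d^2}. \tag{4}$$

The proof of (a) allows any symmetric matrix computed from $C_1,\dots,C_m$ in place of the kernel matrix. Bandwidths may therefore be tuned on these same data. By (3), one may also choose the features that define $\mathcal L$ and obtain a finite-sample test of its restrictions.

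**TIN.** Set $\widehat p_0=1$ and report $p-\max\{d:\widehat p_d>\alpha\}$. This is a lower confidence bound for TIN with coverage at least $1-\alpha$ at every sample size. For integrable sources, the probability that it underestimates TIN tends to zero.

**GIN.** The GIN condition implies $\dim\Omega\ge d_0:=\max(1,p-q)$. We reject GIN when $\widehat p_{d_0}\le\alpha$. This test has level $\alpha$ and is consistent outside $\mathcal P_{d_0}$. The remaining violations cannot be detected by any valid test.

**Proposition 4.2.** *Fix $n$. A test that has level $\alpha$ under all linear non-Gaussian laws satisfying GIN rejects with probability at most $\alpha$ under every finite-variance law in $\mathcal P_{d_0}$.*

## 5 POWER ANALYSIS

### 5.1 Detection at the parametric rate

By (1), a natural measure of departure from $\mathcal P_d$ is the Frobenius distance $\rho_d$ from $M_J$ to the matrices of rank at most $p-d$.

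**Theorem 5.1.** *Fix the source laws, with finite variances, and the set $J$. Let $\Theta$ be a compact set of loadings on which $J=\{j:N_j\ne0\}$ and the vectors $(M_j,N_j)$, $j\in J$, are pairwise non-proportional. There are constants $c,c'>0$ such that the following hold throughout $\Theta$.*

*(a) For all $w$, $\|\mathcal Kw\|\ge c\|M_J^\top w\|$. Consequently, $\Pr(\widehat p_d>\alpha)\le c'/(\alpha n\rho_d^2)$.*

*(b) Suppose each coordinate of $X$ has a private source with unit loading and finite Fisher information for location. Then every level-$\alpha$ test of $\mathcal P_d$ has power at most $\alpha+c'\sqrt n\,\rho_d$.*

In any single model, sources with proportional loadings can be merged. The condition on $\Theta$ keeps distinct sources from colliding as the loadings vary.

### 5.2 What the additional constraints gain

Consider two latent factors, one strong indicator and two weak indicators:

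$$X_1=\beta_1^\top L+U_1,\qquad X_2=\theta\,\beta_2^\top L+U_2,\qquad Z=\theta\,\beta_3^\top L+U_3. \tag{5}$$

All five sources are independent, and the $U_i$ are standard logistic. The factors $L_1,L_2$ have a common standardized non-Gaussian law whose moment generating function is finite near zero. Let $k$ be the smallest order $k\ge3$ at which its cumulant is nonzero. We impose the generic conditions

$$\det(\beta_1,\beta_2)\ne0,\qquad|\beta_{11}|\ne|\beta_{12}|,\qquad\beta_{31}\beta_{32}\ne0,\qquad\beta_1^\top\beta_3\ne0.$$

Call this law $P_\theta$. For $\theta>0$ it has $\mathrm{TIN}=2$, so GIN fails. Let $w_\theta$ span $\ker\Sigma_{ZX}$.

**Theorem 5.2** (Separation). *The following hold as $\theta\downarrow0$.*

*(a) The swap test satisfies $P_\theta(\widehat p_1>\alpha)=O(1/(n\theta^4))$.*

*(b) There is a law $Q_\theta$ that satisfies GIN, with $w_\theta^\top X\perp\!\!\!\perp Z$, such that $\|dQ_\theta/dP_\theta-1\|_\infty=O(\theta^k)$.*

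*(c) There is a law $\widetilde Q_\theta$ under which $\mathcal Lw_\theta=0$ for every choice of kernels, such that $\|d\widetilde Q_\theta/dP_\theta-1\|_\infty=O(\theta^{k-1})$.*

*(d) If $L_1$ is a sum of two i.i.d. variables, there is a linear non-Gaussian law $P^0_\theta$ that satisfies GIN and has $\chi^2(P_\theta^0\|P_\theta)=O(\theta^4)$.*

Two laws at $\chi^2$-divergence $\varepsilon$ are asymptotically indistinguishable when $n\varepsilon\to0$. A test that keeps its level at one of these nearby laws therefore has the following sample requirement.

| Restrictions on which the test relies | Order of sample size needed | Laplace factors ($k=4$) |
|---|---|---|
| Independence of a projection | at least $\theta^{-2k}$ | at least $\theta^{-8}$ |
| $\mathcal Lw=0$ | at least $\theta^{-2(k-1)}$ | at least $\theta^{-6}$ |
| Swap symmetry | at most $\theta^{-4}$ | at most $\theta^{-4}$ |
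| The whole linear model, under (d) | at least $\theta^{-4}$ | at least $\theta^{-4}$ |

The laws in (b) and (c) need not be linear models, but their tails are comparable to those of $P_\theta$. The first row covers every valid independence test applied to $(w_\theta^\top X,Z)$, even when $w_\theta$ is supplied by an oracle.

The gap has no upper limit. If $L_1$ is the standardized sum of two independent copies of the $r$-point Gauss–Hermite law, $r\ge2$, then (d) applies and $k=2r$.

## 6 CONCLUSION

The complete second-order response is one consequence of an exact symmetry between two observations. That symmetry accounts for all bounded identities of the model, and it yields finite-sample tests with optimal detection rates.

Our results are theoretical, and we report no experiments. Disjoint pairing and minimization over frames may cost constant factors, so a bootstrap test may have more power on easy problems. Validity also requires the sources outside $J$ to be independent of those in $J$. Shared volatility, as studied by Mesters et al. (2026), can violate this requirement.

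## APPENDIX OVERVIEW

- Appendix A proves Theorem 3.2.
- Appendix B proves Theorem 3.4.
- Appendix C proves the guarantees for the tests.
- Appendix D proves the detection rates.
- Appendix E places the results among earlier work.

## A PROOFS OF THE SYMMETRY AND OPERATOR RESULTS

We use two classical facts.

**(F1)** Let $v_1,\dots,v_r$ be nonzero, pairwise non-proportional vectors. If continuous functions $f_l$ satisfy $\sum_lf_l(v_l^\top u)=0$ near $u=0$, then each $f_l$ is a polynomial near zero. This follows by taking a finite difference orthogonal to each of the other vectors (Kagan et al., 1973).

**(F2)** If the log characteristic function of a finite sum of independent variables is a polynomial near zero, then every summand is Gaussian or constant. This combines analytic continuation of characteristic functions with the theorems of Marcinkiewicz and Cramér (Lukacs, 1970).

Let $\psi_j$ be the log characteristic function of $E_j$ near zero. For integrable sources, define

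$$\delta_j(x,z,z')=\psi_j'(M_j^\top x+N_j^\top z)-\psi_j'(M_j^\top x+N_j^\top z').$$

**Lemma A.1.** *Fix integrable source laws and a bounded set of loadings. There are a ball $\mathcal B$ about zero and $c>0$ such that, for all these loadings and all $w$,*

$$\|\mathcal Kw\|\ge c\,\Big\|\sum_{j\in J}(w^\top M_j)\delta_j\Big\|_{L^2(\mathcal B)}.$$

*Proof.* The Fourier representation of the Gaussian kernel gives

$$\|\mathcal Kw\|^2=\int\big|\mathbb E[(w^\top\Delta)e^{iu^\top C}]\big|^2\,\mathcal N(0,I)(du).$$

Let $\phi$ be the characteristic function of $(X,Z)$. Choose $\mathcal B$ so small that, uniformly over the loadings, all $\delta_j$ are defined on its closure and $|\phi(x,z)\phi(x,z')|\ge1/2$ there. For $u=(x,z,z')\in\mathcal B$,

$$\begin{aligned}
\mathbb E[\Delta e^{iu^\top C}]&=-i\{\phi(x,z')\nabla_x\phi(x,z)-\phi(x,z)\nabla_x\phi(x,z')\}\\
&=-i\,\phi(x,z)\phi(x,z')\sum_{j\in J}M_j\delta_j(u).
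\end{aligned}$$

The additive constants and the sources outside $J$ cancel in the last line. Restricting the integral to $\mathcal B$ proves the claim. □

*Proof of Theorem 3.2.* Write $X=A+B$ with $A=\sum_{j\in J}M_jE_j$. Then $B\perp\!\!\!\perp(A,Z)$. If the columns of $W$ lie in $\Omega$, then $W^\top A=0$ by (1). Exchanging $B$ and $B'$ preserves the joint law, fixes $C$, and reverses the sign of $W^\top\Delta=W^\top(B-B')$. This proves (2).

Conversely, $W^\top X$ and $W^\top X'$ equal $\{W^\top(X+X')\pm W^\top\Delta\}/2$. So (2) gives $(W^\top X,Z)\overset d=(W^\top X',Z)$, which is independence.

Now suppose the sources are integrable. By (2), $w\in\Omega$ implies $\mathbb E[w^\top\Delta\mid C]=0$, which implies $\mathcal Kw=0$.

Assume $\mathcal Kw=0$, and put $a_j=w^\top M_j$. Lemma A.1 gives $\sum_{j\in J}a_j\delta_j=0$ near zero. Set $x=sw$ and $z'=0$, and integrate in $s$:

$$\sum_{j\in J:\,a_j\ne0}\{\psi_j(a_js+N_j^\top z)-\psi_j(a_js)-\psi_j(N_j^\top z)\}=0.$$

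Group the terms by the direction of their linear argument. No vector $(a_j,N_j)$ in this sum is proportional to a vector $(a_l,0)$ or $(0,N_l)$. If the sum is nonempty, (F1) shows that some nontrivial linear combination of sources has a polynomial log characteristic function near zero. This contradicts (F2). Hence $a_j=0$ for all $j\in J$, and $w\in\Omega$. □

## B PROOF OF COMPLETENESS

Permutations $\pi$ of $\{1,\dots,n\}$ act on $(\mathbb R^r)^n$ by permuting its $n$ blocks. The *spectrum* of a bounded function is the support of its distributional Fourier transform.

**Lemma B.1** (Localization). *Let $g\not\equiv0$ be bounded and continuous on $(\mathbb R^r)^n$. There is a point $\xi$ in its spectrum with the following property. Let $G$ be the stabilizer of $\xi$, and let $V$ be the subspace fixed by $G$. For every sufficiently small open ball $U$ centered at $\xi$:*

*(i) $\pi U\cap U=\emptyset$ for all $\pi\notin G$;*

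*(ii) there is a $G$-invariant Schwartz function $\eta$, with spectrum in $U$, such that $g*\eta\not\equiv0$ and $g*\eta$ is invariant under translations in $V^\perp$.*

*Proof.* Choose $\xi$ in the spectrum with the largest number of distinct blocks. Part (i) is immediate. Distinct blocks remain distinct near $\xi$. By maximality, nearby points of the spectrum have exactly the same coincidences among their blocks as $\xi$, so they lie in $V$.

Let $\widehat\eta$ be a smooth bump supported in $U$, radial about $\xi$ and nonzero at $\xi$. Then $\eta$ is $G$-invariant, and $g*\eta$ is nonzero with compact spectrum in $V$. Its Fourier transform has finite order. For $v\in V^\perp$, that transform is therefore annihilated by a sufficiently high power of the linear function $\langle v,\cdot\rangle$. Thus $g*\eta$ is a polynomial on every line parallel to $v$. Since it is bounded, it is constant on these lines. □

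The group $G$ is generated by transpositions, and $\pi t-t\in V^\perp$ for all $t$ and all $\pi\in G$.

*Proof of Theorem 3.4.* For bounded Borel $f$, the function $f(W^\top\Delta,C)-f(-W^\top\Delta,C)$ is an identity of $\mathcal P_W$. This proves the "only if" part of (a).

**Step 1: smoothing.** Let $H$ be an identity in $n$ observations. Symmetrize it, and average it over independent $\mathrm{Unif}[-\varepsilon,\varepsilon]$ perturbations of all coordinates. The result $h$ is bounded, continuous and symmetric in the observations.

Adding this noise keeps a law in $\mathcal P_W$ and gives it a density. So $h$ has mean zero under every finite-variance law in the class, including discrete laws. Since $Q$ has a density, $\mathbb E_Qh\to\mathbb E_QH$ as $\varepsilon\to0$. It suffices to prove $\mathbb E_Qh=0$.

**Step 2: a functional equation.** Suppose $H$ is an identity of $\mathcal P_W$. For finite signed measures $\mu$, put $\Lambda(\mu)=\int h\,d\mu^{\otimes n}$. This map is homogeneous and continuous in total variation. Define the subspaces

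$$\Pi_1=\{(x,z):z=0\},\qquad\Pi_2=\{(x,z):W^\top x=0\}.$$

Take finitely many $v_j\in\Pi_1\cup\Pi_2$ and independent $E_j\sim\mathrm{Poisson}(\lambda_j)$. The law of $\sum_jv_jE_j$ lies in $\mathcal P_W$. It is proportional to the convolution exponential $\exp^*\nu$, where $\nu$ puts mass $\lambda_j$ at $v_j$. Thus $\Lambda(\exp^*\nu)=0$.

This expression is entire in the $\lambda_j$, so it also vanishes for signed weights. By continuity, it vanishes for every finite signed measure $\nu$ carried by a countable subset of $\Pi_1\cup\Pi_2$.

Let $\mu_l$ be a finitely supported signed measure on $\Pi_l$, and let $\iota$ be the unit mass at zero. For small $\tau$, the convolution logarithm of $\iota+\tau\mu_l$ converges in total variation and is carried by a countable subset of $\Pi_l$. Therefore

$$\Lambda\big((\iota+\tau\mu_1)*(\iota+\tau\mu_2)\big)=0.$$

The coefficient of $\tau^{2n}$ gives $\Lambda(\mu_1*\mu_2)=0$.

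Now let $\mu_1$ have $n$ atoms $(x_i,0)$, and let $\mu_2$ have $n$ atoms $(u_i,z_i)$ with $W^\top u_i=0$. Extract the coefficient of the product of all $2n$ weights. By the symmetry of $h$,

$$\sum_\pi h(\pi x+u,\ z)=0\qquad\text{whenever }W^\top u_i=0\text{ for all }i. \tag{6}$$

Here $x$, $u$ and $z$ denote $n$-tuples, and the sum is over all permutations.

**Step 3: proof of (a).** Use orthogonal coordinates $x_i=(t_i,y_i)$ with $y_i=W^\top x_i$. Equation (6) becomes

$$\sum_\pi h(\pi t+s,\pi y,z)=0\qquad\text{for all }t,s,y,z. \tag{7}$$

Let $(T,Y,Z)$ now denote an $n$-sample from a swap-symmetric $Q$, and put $\Psi(s)=\mathbb E\,h(T+s,Y,Z)$. Suppose $\Psi\not\equiv0$. Apply Lemma B.1 to $\Psi$ to obtain $G$, $V$, $U$ and $\eta$.

Let $h_1$ be the convolution of $h$ with $\eta$ in its first argument. Integrating (7) over $s$ shows that $h_1$ also satisfies (7). As a function of $t$, the term indexed by $\pi$ has spectrum in $\pi^{-1}U$. The sums over $G$ and over its complement thus have disjoint spectra, so each vanishes:

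$$\sum_{\pi\in G}h_1(\pi t+s,\pi y,z)=0. \tag{8}$$

Let $\bar h_\lambda$ be the average of $h_1$ over translations of its first argument by a centered Gaussian vector in $V^\perp$ with covariance $\lambda I$. It also satisfies (8). By part (ii) of the lemma,

$$\mathbb E\,\bar h_\lambda(T+s,Y,Z)=(\Psi*\eta)(s). \tag{9}$$

Let $T_V$ be the orthogonal projection of $T$ onto $V$. For $\pi\in G$, we have $\pi T-T_V\in V^\perp$. A fixed translation in $V^\perp$ changes the Gaussian averaging measure by $o(1)$ in total variation as $\lambda\to\infty$. Dominated convergence gives

$$\mathbb E\,\bar h_\lambda(\pi T+s,\pi Y,Z)=\mathbb E\,\bar h_\lambda(T_V+s,\pi Y,Z)+o(1). \tag{10}$$

If the transposition $(i\,l)$ belongs to $G$, then $T_V$ depends on $T_i$ and $T_l$ only through their sum. Swap symmetry allows us to exchange $Y_i$ and $Y_l$ without changing the law of $(T_V,Y,Z)$. These transpositions generate $G$, so the expectation on the right of (10) is the same for all $\pi\in G$.

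Taking $\pi$ to be the identity and using (9), this common value is $(\Psi*\eta)(s)+o(1)$. Summing (10) over $G$ and using (8) gives $|G|(\Psi*\eta)(s)=0$ for every $s$. This contradicts the lemma. Hence $\mathbb E_Qh=\Psi(0)=0$.

**Step 4: proof of (b).** Now (6) holds for every $d$-frame. Since $d<p$, each $a\in\mathbb R^p$ is orthogonal to some $d$-frame. Fix $z$ and put $g=h(\cdot,z)$. Then

$$\sum_\pi g\big(\pi x+(s_1a,\dots,s_na)\big)=0\qquad\text{for all }x,\ a\in\mathbb R^p,\ s\in\mathbb R^n. \tag{11}$$

Suppose $g\not\equiv0$, and take $\xi$, $G$ and $V$ from Lemma B.1. Choose $a$ such that $a^\top\xi_i\ne a^\top\xi_l$ whenever $\xi_i\ne\xi_l$. The vector $(a^\top\xi_i)_{i\le n}$ then has stabilizer $G$. Choose $\chi\in C_c^\infty(\mathbb R^n)$ that equals one near this vector and zero near its other rearrangements.

Define $g_1$ by $\widehat g_1(\zeta)=\chi((a^\top\zeta_i)_i)\,\widehat g(\zeta)$. This is an integral of the translates of $g$ by $(s_1a,\dots,s_na)$ against a Schwartz function of $s$. So (11) gives $\sum_\pi g_1\circ\pi=0$.

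Choose $U$ so small that the multiplier equals one on $U$ and zero on $\pi U$ for all $\pi\notin G$. Convolve the last equation with the corresponding $\eta$. The terms with $\pi\notin G$ vanish. Each remaining term equals $(g*\eta)\circ\pi$, which is $g*\eta$ by invariance along $V^\perp$. Thus $|G|\,g*\eta=0$, a contradiction. Hence $h\equiv0$. □

## C PROOFS FOR THE TESTS

*Proof of Theorem 4.1.* (a) Put $y_i=W^\top\Delta_i$ and $t_b=\operatorname{tr}W^\top\Gamma_bW$. The statistic $t_b$ is a fixed function of $(\xi_i^{(b)}y_i,C_i)_{i\le m}$.

Under $\mathcal P_W$, multiplying the $y_i$ by fresh independent uniform signs $\epsilon_i$ leaves the law of $(y_i,C_i)_i$ unchanged, by (2). The coordinatewise products $\epsilon\xi^{(0)},\dots,\epsilon\xi^{(R)}$ are i.i.d. uniform and independent of the data. Hence $t_0,\dots,t_R$ are exchangeable, which proves both claims about $\widehat p(W)$.

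Ky Fan's principle states that $s_d(\Gamma)=\min_W\operatorname{tr}W^\top\Gamma W$ over $d$-frames. Therefore $\widehat p_d\ge\widehat p(W)$ for every $W$, which proves validity on $\mathcal P_d$.

(b) Theorem 3.2 and compactness of the set of frames give $\sigma_d>0$. Define

$$\widehat{\mathcal K}_bw=\frac1m\sum_i\xi_i^{(b)}(w^\top\Delta_i)\varphi(C_i),$$

so that $\operatorname{tr}W^\top\Gamma_bW=\|\widehat{\mathcal K}_bW\|^2$. Put $e_0=\|\widehat{\mathcal K}_0-\mathcal K\|$, and put $e_b=\|\widehat{\mathcal K}_b\|$ for $b\ge1$. If $e_0<\sigma_d/2$ and $e_b<\sigma_d/2$, then $\|\widehat{\mathcal K}_0W\|>\|\widehat{\mathcal K}_bW\|$ for every $W$. In that case $s_d(\Gamma_0-\Gamma_b)>0$.

Each $e_b$ is the norm of an average of centered, integrable, i.i.d. elements of a separable Hilbert space. The law of large numbers proves consistency.

With finite variances, $\mathbb Ee_b^2\le\mathbb E\|\Delta\|^2/m$. Thus

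$$\Pr(e_b\ge\sigma_d/2)\le\varepsilon:=\frac{4\,\mathbb E\|\Delta\|^2}{m\sigma_d^2}.$$

Non-rejection requires either $e_0\ge\sigma_d/2$, or $e_b\ge\sigma_d/2$ for at least $\lfloor\alpha(R+1)\rfloor\ge\alpha(R+1)/2$ indices $b\ge1$. By Markov's inequality, its probability is at most $\varepsilon+2\varepsilon/\alpha\le3\varepsilon/\alpha$. This is (4). □

*Proof of Proposition 4.2.* Take a finite-variance law in $\mathcal P_{d_0}$. Let $u_1,\dots,u_r$ be a basis of $\Omega^\perp$, so that $r\le\min(q,p-1)$. Add $r$ independent sources with loadings $(u_l,\mathbf e_l)$, where $\mathbf e_l$ is the $l$th coordinate vector of $\mathbb R^q$. Let each new source equal $\pm\sqrt{\tau/\varepsilon}$ with probability $\varepsilon/2$ each, and zero otherwise.

By (1), $\Omega$ is unchanged. The new cross-covariance is $\Sigma_{ZX}+\tau\sum_l\mathbf e_lu_l^\top$. It has rank at least $r$ for large $\tau$, and its kernel contains $\Omega$. The new law therefore satisfies GIN. The two $n$-sample laws differ by at most $nr\varepsilon$ in total variation. Let $\varepsilon\to0$. □

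## D PROOFS OF THE DETECTION RATES

*Proof of Theorem 5.1.* (a) At each point of $\Theta$, the functions $\delta_j$, $j\in J$, are linearly independent in $L^2(\mathcal B)$. To see this, set $z'=0$ in a linear relation. The direction $(M_j,N_j)$ is proportional to no other $(M_l,N_l)$ and to no $(M_l,0)$. If the coefficient of $\delta_j$ were nonzero, (F1) would make $\psi_j'$ a polynomial near zero, contrary to (F2).

The Gram matrix of these functions is continuous in the loadings. Its smallest eigenvalue is therefore bounded away from zero on $\Theta$, and Lemma A.1 gives the first claim. Since $\rho_d=\min_W\|M_J^\top W\|$, we get $\sigma_d\ge c\rho_d$. Now apply (4).

(b) Replace $M_J$ by a nearest matrix $M_J^0$ of rank at most $p-d$. The resulting law lies in $\mathcal P_d$. Condition on all sources except the $p$ private ones. The two conditional laws of $X$ then differ by the translation $(M_J-M_J^0)E_J$.

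A density $f$ with Fisher information $I$ satisfies $\int(\sqrt{f(u-s)}-\sqrt{f(u)})^2du\le Is^2/4$. Squared Hellinger distance is subadditive over products and jointly convex. It is thus $O(\rho_d^2)$ for one observation and $O(n\rho_d^2)$ for the sample. The total variation distance is $O(\sqrt n\,\rho_d)$. □

*Proof of Theorem 5.2.* **(a)** Let $\psi$ be the log characteristic function of $L_1$. For the two factors, uniformly on $\mathcal B$,

$$\theta^{-1}\delta_j(x,z,z')\longrightarrow\beta_{3j}(z-z')\,\psi''(\beta_{1j}x_1).$$

The two limits are linearly independent. Otherwise, since $\psi''(0)=-1$ and $|\beta_{11}|\ne|\beta_{12}|$, we would have $\psi''(x)=\psi''(\lambda x)$ near zero for some $|\lambda|<1$. Iterating would make $\psi''$ constant, contrary to (F2).

Lemma A.1 now gives $\|\mathcal Kw\|\ge c\theta\|M_J^\top w\|$ for small $\theta$. The two factor columns of $M_J$ form a bounded matrix with determinant $\theta\det(\beta_1,\beta_2)$. Hence $\sigma_1\ge c'\theta^2$, and (4) proves (a).

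**Preparation for (b)–(d).** Let $f$ be the logistic density, and put $\ell_u(s)=f(u-s)/f(u)$. Since $f'(u)/f(u)=-\tanh(u/2)$, the following bounds hold uniformly in $u$:

$$e^{-|s|}\le\ell_u(s)\le e^{|s|},\qquad|\ell_u^{(r)}(s)|\le c_re^{|s|}\quad(r\ge1). \tag{12}$$

Together with the exponential moments of $L$, they control all Taylor remainders below, uniformly in $u$ and $z$.

Put $\gamma=\beta_2^\top\beta_3/\beta_1^\top\beta_3$ and normalize $w_\theta=(-\theta\gamma,1)$. Define

$$D_1=\beta_1^\top L,\qquad D_2=(\beta_2-\gamma\beta_1)^\top L,\qquad D_3=\beta_3^\top L.$$

Then $\mathrm{Cov}(D_2,D_3)=0$, and

$$Y:=w_\theta^\top X=\theta D_2+U_2-\theta\gamma U_1,\qquad Z=\theta D_3+U_3.$$

By the definition of $k$, the moments of $(D_1,D_2,D_3)$ of total order below $k$ are those of the centered Gaussian vector with the same covariance.

**(b)** The density of $(\theta D_2+U_2,Z)$ is

$$f(u)f(z)\,\mathbb E[\ell_u(\theta D_2)\ell_z(\theta D_3)].$$

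The product of its marginals has the same form, with $D_3$ replaced by an independent copy. The moments of the two pairs agree through order $k-1$. By Taylor's theorem and (12), the two expectations differ by $O(\theta^k)$, and both are bounded away from zero. Their ratio is uniformly $1+O(\theta^k)$.

Convolution with the law of $-\theta\gamma U_1$ in the first coordinate preserves this bound. So $p_Yp_Z/p_{YZ}=1+O(\theta^k)$ uniformly. Define $dQ_\theta/dP_\theta$ to be this ratio evaluated at $(Y,Z)$.

Under $Q_\theta$, we have $Y\perp\!\!\!\perp Z$ and $\mathrm{Cov}(X_1,Z)=\theta\beta_1^\top\beta_3+O(\theta^k)\ne0$. Thus $\Omega=\ker\Sigma_{ZX}=\operatorname{span}(w_\theta)$, and GIN holds.

**(c)** Let $F=(Y,X_1Y,Y^2)^\top$. Up to an additive constant, $\mathbb E[F\mid L]=(\theta D_2,\theta D_1D_2,\theta^2D_2^2)^\top$.

For the matching Gaussian vector, each of $D_2$, $D_1D_2$ and $D_2^2$ has constant conditional mean given $D_3$. In the actual model, these three variables are therefore uncorrelated with $D_3^r$ for $r\le k-3$. Bayes' formula and Taylor's theorem give, uniformly in $z$,

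$$e(z):=\mathbb E[F\mid Z=z]-\mathbb EF=\frac{\mathrm{Cov}(F,\ell_z(\theta D_3))}{\mathbb E\,\ell_z(\theta D_3)}=O(\theta^{k-1}).$$

At $\theta=0$, the vector $F=(U_2,X_1U_2,U_2^2)^\top$ has nonsingular covariance. Let $\bar F$ be $F$ with its coordinates clipped at a fixed level, chosen so large that $\mathrm{Cov}(F,\bar F)$ is invertible at $\theta=0$.

Put $\Sigma(z)=\mathrm{Cov}(F,\bar F\mid Z=z)$. By (12) and dominated convergence, $\Sigma(z)$ tends to that invertible matrix as $\theta\to0$, uniformly in $z$. For small $\theta$, define

$$\frac{d\widetilde Q_\theta}{dP_\theta}=1-\big(\bar F-\mathbb E[\bar F\mid Z]\big)^\top\Sigma(Z)^{-1}e(Z).$$

This ratio is uniformly $1+O(\theta^{k-1})$ and has conditional mean one given $Z$. Under $\widetilde Q_\theta$, the conditional mean of $F$ is $\mathbb E[F\mid Z]-e(Z)=\mathbb EF$.

Hence $Y$ has conditional mean zero, while $X_1Y$ and $X_2Y=Y^2+\theta\gamma X_1Y$ have constant conditional means. Recentering $X$ preserves these properties. All three blocks of $\mathcal Lw_\theta$ vanish.

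**(d)** Write $L=L'+L''$, where the four coordinates of $L'$ and $L''$ are i.i.d. They are centered and non-Gaussian, and they have exponential moments. Define $P_\theta^0$ by keeping $X_1$ and setting

$$X_2=2\theta\,\beta_2^\top L'+U_2,\qquad Z=2\theta\,\beta_3^\top L''+U_3.$$

This linear non-Gaussian law has $X_2\perp\!\!\!\perp Z$ and $\mathrm{Cov}(X_1,Z)=\theta\beta_1^\top\beta_3\ne0$. So it satisfies GIN.

Given $(L,U_1)$, the densities of $(X_2,Z)$ under $P_\theta$ and $P_\theta^0$, divided by $f(u)f(z)$, are respectively

$$\ell_u(\theta\beta_2^\top L)\,\ell_z(\theta\beta_3^\top L)\qquad\text{and}\qquad\mathbb E\big[\ell_u(2\theta\beta_2^\top L')\,\ell_z(2\theta\beta_3^\top L'')\mid L\big].$$

Their first-order Taylor polynomials in $\theta$ agree, because $\mathbb E[2L'\mid L]=\mathbb E[2L''\mid L]=L$. Put $\Xi=\|L'\|+\|L''\|$. By (12), the two expressions differ by at most $c\theta^2\mathbb E[\Xi^2e^{c\theta\Xi}\mid L]$, and the first is at least $e^{-c\theta\|L\|}$. Jensen's inequality and data processing give

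$$\chi^2(P_\theta^0\|P_\theta)\le c^2\theta^4\,\mathbb E[\Xi^4e^{3c\theta\Xi}]=O(\theta^4).\qquad\square$$

## E RELATED WORK

**Independent-noise constraints.** The closest work is Anonymous (2027). We take from it the representation of $\Omega$ by a fixed linear operator, and the decomposition of $X$ into sources inside and outside $J$. Its tests assume fourth moments and separated singular values, and their guarantees are pointwise and asymptotic. Its GIN test also assumes consistent rank selection. Theorem 4.1(a) needs none of these conditions. Li et al. (2026) characterize independence of two linear mixtures by two conditional moments. Saengkyongam et al. (2022) exploit full independence between a residual and an instrument. Theorem 5.2 shows that even full independence can leave most of the available information unused.

**Cumulants and characteristic functions.** When moments exist, (2) implies that every joint cumulant containing both $w^\top X$ and a coordinate of $Z$ vanishes. Such zeros are familiar from multi-trek separation (Robeva & Seby, 2021). Cumulant rank constraints underlie the asymptotic tests of Schkoda & Drton (2023) and the discovery method of Schkoda et al. (2024). In model (5), suitable cumulants of order $k$ also carry a signal of order $\theta^2$, while those of orders $3,\dots,k-1$ vanish. The swap test requires no choice of order. Derivatives of the log characteristic function, as in Lemma A.1, were used for source separation by Yeredor (2000).

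**Duplicated variables.** Passing to the sum and difference of independent copies is classical in characterization theory (Kagan et al., 1973) and in correlation inequalities (Lebowitz, 1974). Heyde (1970) characterized Gaussian laws by the conditional symmetry of one linear form given another. Oja et al. (2006) used pairwise differences in independent component analysis. To our knowledge, the use of (2) for independent subspace inference and the completeness theorem are new.

**Finite-sample inference.** The exchangeability argument in Theorem 4.1 is standard (Hemerik & Goeman, 2018). So is the elimination of an unknown coefficient by inverting or maximizing a randomization p-value (Imbens & Rosenbaum, 2005; Dufour, 2006). Here, linearity in $w$ reduces a valid upper bound on that maximum to eigenvalue computations. Proposition 4.2 uses the rare-event idea of Bahadur & Savage (1956). Theorem 3.4 belongs to the analytic study of tests with constant size, developed for parametric families by Linnik (1968).
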